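\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newenvironment{claimproof}{\noindent\emph{Proof.}\ }{\hfill$\blacktriangleleft$\medskip}
\newcommand{\proofparagraph}[1]{\smallskip\emph{#1}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{sp}

\title{Almost Envy-Free Allocations in\\ Network Allocation Games with Spare Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network allocation game, $n$ agents occupy distinct vertices of a graph, and each of them cares about how many of her neighboring vertices are occupied. Envy may be unavoidable on small graphs, while Ramsey's theorem removes it once there are $4^n$ vertices. We ask how much envy remains between these extremes. For an absolute constant~$C_0$ and all $C_0\sqrt n\le k\le n$, we prove that $\Theta(n^2/k)$ vertices are necessary and sufficient to guarantee an allocation that is \emph{envy-free up to $k$ neighbors}, for arbitrary graphs and utilities. In graph-theoretic terms, every $m$-vertex graph has, for every $n\le m$, an induced subgraph on exactly $n$ vertices whose degrees differ by $O(n^2/m+\sqrt n)$. The proof uses a saddle point theorem. In the same range of~$k$, a separate local search argument finds such an allocation in polynomial time when there are at least $n(8n/k)^6$ vertices. With a larger polynomial number of vertices, it also ensures that no agent falls more than $k$ neighbors short of what a random allocation gives her in expectation.
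\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that you have to seat a team in a large and mostly vacant co-working space. Some team members like to have company at the adjacent desks, others prefer quiet, and all of them will compare their own situation with that of their colleagues. You cannot move the desks, but you can choose which ones stay empty. If you choose them so that everybody has about the same number of neighbors, then nobody has much to complain about, whatever their tastes. A larger space gives you more choices, and you would like to know how large it has to be.

This situation is a \emph{network allocation game} in the sense of Deligkas, Eiben, Schierreich, and Voudouris~\cite{DESV}. They show that envy-free allocations can fail to exist for three agents and that deciding their existence is NP-complete. They also show that the problem is fixed-parameter tractable in the number~$n$ of agents, and their proof contains a striking observation: a graph with $4^n$ vertices has a clique or an independent set of size~$n$, and on such a set there is no envy at all. Hence, sufficiently many spare vertices make a game fair, regardless of its topology and of the utilities.

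This guarantee needs about a million desks for a team of ten, and it says nothing about smaller spaces. Moreover, random graphs show that any argument based on cliques and independent sets needs exponentially many vertices. This leads to our question:

\begin{quote}
\em How much envy can always be avoided with a given number of spare vertices, and can a suitable allocation be found efficiently?
\end{quote}

\subsection{Our Contribution}

We measure envy in neighbors, which makes sense for arbitrary utility functions. An allocation is \emph{envy-free up to $k$ neighbors} (EF-$k$) if any envy disappears after the number of neighbors of the envied agent is changed by at most~$k$. Let $R(n,k)$ be the least number of vertices that guarantees an EF-$k$ allocation for $n$ agents. Throughout, $C_0$ is an absolute constant, and all our upper bounds assume $C_0\sqrt n\le k\le n$. Table~\ref{tab:results} gives an overview.

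We first determine the order of $R(n,k)$ in this entire range (Theorems~\ref{thm:upper} and~\ref{thm:lower}):
\[
    R(n,k)=\Theta(n^2/k).
\]
Thus, doubling the space halves the worst-case envy, up to constant factors, and $\Theta(n^{3/2})$ vertices bring it down to $C_0\sqrt n$ neighbors. The occupied vertices can be chosen without knowing the utilities. For comparison, let $k=\varepsilon n$ with $\varepsilon$ fixed and $n$ large. The work of Alon, Krivelevich, and Sudakov~\cite{AKS} yields the upper bound $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))\cdot n$. We obtain the optimal bound $O(n/\varepsilon)$, and we allow $\varepsilon$ to be as small as $C_0/\sqrt n$.

We then turn to computation. Deciding whether an EF-$k$ allocation exists is NP-complete for $k=\lfloor n^\gamma\rfloor$ and every fixed rational $\gamma\in(0,1)$ (Theorem~\ref{thm:hard}). For $k\ge C_0\sqrt n$, our upper bound gives a kernel with $O(n^2/k)$ vertices (Corollary~\ref{cor:kernel}). Its proof is topological and provides no efficient algorithm, so we give a second, elementary argument. It finds an EF-$k$ allocation in deterministic polynomial time on every topology with at least $n(8n/k)^6$ vertices (Theorem~\ref{thm:algorithm}).

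Finally, we combine fairness with efficiency. With at least $16n(8n/k)^{10}$ vertices, the algorithm can also give every agent at least her expected number of neighbors under a uniformly random allocation, minus~$k$ (Theorem~\ref{thm:share}). Cliques and independent sets cannot provide this guarantee in general, however large the topology is.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Guarantee & Range of $k$ & Number of vertices & Reference\\
\midrule
envy-free allocation exists & $k=0$ & $4^n$ suffice & \cite{DESV}\\
EF-$k$ allocation exists & $0\le k\le n$ & $\Omega(n^2/(k+1))$ needed & Theorem~\ref{thm:lower}\\
EF-$k$ allocation exists & $C_0\sqrt n\le k\le n$ & $O(n^2/k)$ suffice & Theorem~\ref{thm:upper}\\
\quad found in polynomial time & $C_0\sqrt n\le k\le n$ & $O(n(n/k)^6)$ suffice & Theorem~\ref{thm:algorithm}\\
\quad with a fair share up to $k$ & $C_0\sqrt n\le k\le n$ & $O(n(n/k)^{10})$ suffice & Theorem~\ref{thm:share}\\
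\bottomrule
\end{tabular}
\caption{The size of the topology required for each guarantee, in the worst case over all graphs.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The model and the use of Ramsey's theorem are due to Deligkas et al.~\cite{DESV}, who also explain how the model relates to Schelling games and anonymous hedonic games. They relax envy-freeness multiplicatively, and Remark~\ref{rem:alpha} translates our bounds to their notion. Our relaxation follows envy-freeness up to one good in \emph{fair division}~\cite{LMMS,Budish}. Discrepancy theory has been used there to bound envy among groups~\cite{MS} and under externalities~\cite{CDNS}.

The closest combinatorial work concerns \emph{regular induced subgraphs}. Estimating $R(n,0)$ is the prescribed-order version of a problem of Erd\H{o}s, Fajtlowicz, and Staton; see~\cite{AKS,DM}. Our upper bounds do not apply to this case. Alon et al.~\cite{AKS} proved a nearly quadratic lower bound for it, and Dyson and McKay~\cite{DM} removed the logarithmic loss. Theorem~\ref{thm:lower} extends the quadratic bound to all~$k$, using a variant of the random graph of~\cite{AKS}.

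Alon et al.\ also studied \emph{nearly regular} induced subgraphs. They showed that a large graph of density at least~$p$ has an induced subgraph on a $\frac12(\varepsilon/6)^{144\varepsilon^{-2}\ln(1/p)}$ fraction of its vertices whose degrees are within a factor $1+\varepsilon$ of each other~\cite[Theorem~1.2]{AKS}. Applying this to a graph or its complement and sampling $n$ vertices gives the bound quoted above. \emph{Quasi-Ramsey numbers}~\cite{EP,KLPR} bound the degrees from one side only. In that setting, Kang, Long, Patel, and Regts~\cite{KLPR} used Spencer's theorem to obtain subgraphs of a prescribed order, as we do.

Our proofs borrow several other classical ideas. That stationary points of a quadratic form have equal weighted degrees goes back to Motzkin and Straus~\cite{MoS}. The function in the proof of Proposition~\ref{prop:weights} is the usual variational form of a Hammerstein equation, and we find a critical point with the theorem of Rabinowitz~\cite{Rab}. We round one binary digit at a time as in~\cite{LSV}, and our local search uses Huber's smoothing of the absolute value~\cite{Huber}.

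\section{The Model}\label{sec:model}

A \emph{network allocation game} consists of a set $N$ of $n$ agents, a simple undirected graph $G=(V,E)$ with $m\ge n$ vertices, called the \emph{topology}, and a utility function $u_i\colon\{0,\dots,n-1\}\to\R_{\ge0}$ for every $i\in N$. An \emph{allocation} is an injective map $\pi\colon N\to V$. For $S\subseteq V$, let $d_S(v)$ be the number of neighbors of $v$ in~$S$. If $S=\pi(N)$, then agent $i$ has utility $u_i(d_S(\pi(i)))$. The \emph{spread} of a non-empty set $S$ is
\[
    \spr(S)=\max_{v\in S}d_S(v)-\min_{v\in S}d_S(v).
\]
It does not change when $G$ is replaced by its complement.

\subsection{Fairness Notions}

A swap leaves the occupied set $S$ unchanged, so agent $i$ \emph{envies} agent $j$ if $u_i(d_S(\pi(i)))<u_i(d_S(\pi(j)))$. For an integer $k\ge0$, we call $\pi$ \emph{envy-free up to $k$ neighbors} (EF-$k$) if for all $i,j\in N$ there is $b\in\{0,\dots,n-1\}$ with
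\[
    |b-d_S(\pi(j))|\le k \qquad\text{and}\qquad u_i(d_S(\pi(i)))\ge u_i(b).
\]
For $k=0$, this is envy-freeness. We define $R(n,k)$ as the least $m\ge n$ such that every game with $n$ agents and at least $m$ vertices has an EF-$k$ allocation.

\begin{observation}\label{obs:spread}
If $\spr(\pi(N))\le k$, then $\pi$ is EF-$k$. The converse holds if all utilities are strictly increasing, or all are strictly decreasing.
\end{observation}

For the first part, take $b=d_S(\pi(i))$. For the second, compare an agent with the fewest neighbors and an agent with the most. Hence, $R(n,k)$ is the least $m$ such that every $m$-vertex graph has an $n$-element set of spread at most~$k$.

\subsection{Tools}

We write $A$ for the adjacency matrix of~$G$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm or its operator norm. For a non-negative vector $x$, we call $(Ax)_v$ the \emph{weighted degree} of~$v$. We rely on two known results. The first is a finite-dimensional case of the saddle point theorem; its assumption on the gradient implies the Palais--Smale condition.

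\begin{fact}[{Rabinowitz~\cite[Theorem~4.6]{Rab}}]\label{fact:saddle}
Let $\R^m=E_-\oplus E_+$, and let $f\colon\R^m\to\R$ be continuously differentiable with $\|\nabla f(z)\|\to\infty$ as $\|z\|\to\infty$. Suppose that $f$ is bounded from below on~$E_+$ and that $f(z)\to-\infty$ as $\|z\|\to\infty$ in~$E_-$. Then $f$ has a critical point with value at most $\max_{z\in E_-}f(z)$.
\end{fact}

If $E_-=\{0\}$, the critical point is a global minimum of~$f$, which exists by the Palais--Smale condition. The second result is Spencer's theorem in its deterministic algorithmic form.

\begin{fact}[Spencer~\cite{Spencer}; Bansal and Spencer~\cite{BS}]\label{fact:spencer}
Given at most $h$ subsets of a set with at most $h$ elements, one can assign signs $\pm1$ to the elements in deterministic polynomial time so that the sum over each subset has absolute value $O(\sqrt h)$.
\end{fact}

\section{Existence of Almost Envy-Free Allocations}\label{sec:existence}

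In this section, we determine the order of $R(n,k)$ for $k\ge C_0\sqrt n$. We begin with a fractional version of the problem, in which a vertex may be partially occupied.

The difficulty is that discarding vertices of unsuitable degree changes the degrees of the other vertices. We therefore look for a self-consistent choice, in which a vertex has positive weight only if its weighted degree lies in a prescribed narrow window. The zero vector is such a choice, so a plain fixed point argument gives nothing. However, as the topology is undirected, the self-consistent choices are the critical points of a function. We find a critical point whose value is far from the value at zero.

\begin{proposition}\label{prop:weights}
Let $B$ be a symmetric non-negative $m\times m$ matrix with row sums at most~$1$ and $\one^\top B\one\ge m/4$. Let $\varepsilon\in(0,1]$ and $\theta=2^{-14}\varepsilon$. There is $x\in[0,1]^m$ with $\sum_vx_v\ge2^{-20}\varepsilon m$ such that
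\[
    \theta\le(Bx)_v\le(1+\varepsilon)\theta\qquad\text{whenever }x_v>0.
\]
\end{proposition}

\begin{proof}
Let $\psi\colon\R\to[0,1]$ be the continuous tent function that is zero outside $[\theta,(1+\varepsilon)\theta]$ and equals~$1$ at the midpoint of this interval. We apply $\psi$ to vectors coordinatewise. It suffices to find a solution of
\begin{equation}\label{eq:fixed}
    x=\psi(Bx),\qquad \sum_vx_v\ge2^{-20}\varepsilon m.
\end{equation}
We may assume that $B$ is invertible. Indeed, $(1-\eta)B+\eta I$ satisfies the hypotheses and is invertible for all small $\eta>0$, and any limit point of the corresponding solutions as $\eta\to0$ solves~\eqref{eq:fixed}.

Put $t=64\theta$ and $\Psi(a)=\int_{-\infty}^a\psi$. The area under the tent is $\varepsilon\theta/2=2t^2$. Hence $0\le\Psi\le2t^2$, and $\Psi(a)=2t^2$ for $a\ge2\theta$. On all of $\R^m$, define
\[
    \Phi(x)=\tfrac12x^\top Bx-\sum_v\Psi\big((Bx)_v\big).
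\]
Since $B$ is symmetric, $\nabla\Phi(x)=B\big(x-\psi(Bx)\big)$. Thus, the critical points of $\Phi$ are exactly the solutions of $x=\psi(Bx)$, and $\|\nabla\Phi(x)\|\to\infty$ as $\|x\|\to\infty$.

Let $g=B\one$ and $\sigma=\one^\top B\one\ge m/4$. As $g\in[0,1]^m$, we have $\|g\|^2\le\sigma$. The bound on the row sums also gives $\|B\|\le1$.

\begin{claim}\label{cl:split}
There is a decomposition $\R^m=E_-\oplus E_+$ such that $\one\in E_+$, the form $z^\top Bz$ is non-negative on~$E_+$, and every $z\in E_-$ satisfies
\[
    \one^\top Bz=0\qquad\text{and}\qquad z^\top Bz\le-\tfrac12\|Bz\|^2.
\]
\end{claim}

\begin{claimproof}
The symmetric matrix $M=B-gg^\top/\sigma$ satisfies $M\one=0$ and $\|M\|\le2$. Define $\Pi y=y-(g^\top y/\sigma)\one$. Then $B\Pi y=My$, and therefore
\[
    \one^\top B\Pi y=0\qquad\text{and}\qquad(\Pi y)^\top B\Pi y=y^\top My.
\]
Write $\one^\perp=Y_-\oplus Y_+$, where $Y_-$ and $Y_+$ are spanned by eigenvectors of $M$ with negative and non-negative eigenvalues, respectively. Set $E_-=\Pi Y_-$ and $E_+=\R\one+\Pi Y_+$. Since $\Pi y$ and $y$ differ by a multiple of~$\one$, we have $\R^m=E_-\oplus E_+$. For $z=a\one+\Pi y$ with $y\in Y_+$, we get $z^\top Bz=a^2\sigma+y^\top My\ge0$. Every negative eigenvalue $\lambda$ of $M$ lies in $[-2,0)$ and so satisfies $\lambda\le-\lambda^2/2$. Hence, for $z=\Pi y$ with $y\in Y_-$, we get $z^\top Bz=y^\top My\le-\frac12\|My\|^2=-\frac12\|Bz\|^2$.
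\end{claimproof}

Next, we show that $\Phi$ is uniformly negative on a translate of~$E_-$.

\begin{claim}\label{cl:level}
Every $z\in E_-$ satisfies $\Phi(t\one+z)\le-t^2m/32$.
\end{claim}

\begin{claimproof}
Let $x=t\one+z$ and $\xi=Bx=tg+Bz$. By Claim~\ref{cl:split}, $\sum_v\xi_v=t\sigma$. Moreover, $\|\xi\|^2\le2t^2\sigma+2\|Bz\|^2$, so
\begin{equation}\label{eq:quad}
    \tfrac12x^\top Bx\le\tfrac12t^2\sigma-\tfrac14\|Bz\|^2\le\tfrac34t^2\sigma-\tfrac18\|\xi\|^2.
\end{equation}
Every real $a$ satisfies $a^2/8+\Psi(a)\ge t(a-2\theta)$. For $a\le2\theta$, the right-hand side is non-positive. For $a>2\theta$, the left-hand side equals $a^2/8+2t^2\ge ta$. Summing this inequality over the coordinates of $\xi$ gives
\[
    \Phi(x)\le\tfrac34t^2\sigma-t(t\sigma-2\theta m)=-\frac{t^2\sigma}4+\frac{t^2m}{32}\le-\frac{t^2m}{32},
\]
as required.
\end{claimproof}

We apply Fact~\ref{fact:saddle} to $f(z)=\Phi(t\one+z)$. As $\one\in E_+$, we have $f\ge-2t^2m$ on~$E_+$. By the first inequality in~\eqref{eq:quad} and the invertibility of~$B$, the function $f$ tends to $-\infty$ along~$E_-$. Thus, by Claim~\ref{cl:level}, there is a vector $x=\psi(Bx)$ with $\Phi(x)\le-t^2m/32$.

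This vector is non-negative, so $x^\top Bx\ge0$ and $\sum_v\Psi((Bx)_v)\ge t^2m/32$. Since $\Psi\le2t^2$ and $\Psi$ vanishes on $(-\infty,\theta]$, at least $m/64$ coordinates of $Bx$ exceed~$\theta$. The column sums of $B$ are at most~$1$, and hence
\[
    \sum_vx_v\ge\sum_v(Bx)_v\ge\theta m/64=2^{-20}\varepsilon m.\qedhere
\]
\end{proof}

We now pass from weights to a set of exactly $n$ vertices. Only the degrees of the vertices that end up occupied matter, which keeps the rounding error independent of~$m$.

\begin{proposition}\label{prop:round}
There is an absolute constant $C_1$ such that, for every $y\in[0,1]^V$ with $\sum_vy_v=n$, there is an $n$-element subset $S$ of the support of $y$ with
\[
    |d_S(v)-(Ay)_v|\le C_1\sqrt n\qquad\text{for all }v\in S.
\]
If $y$ is rational, then $S$ can be found in deterministic polynomial time.
\end{proposition}

\begin{proof}
Let $J=\lceil\log_2m\rceil$. Round every coordinate up or down to a multiple of $2^{-J}$, keeping the sum equal to~$n$ and leaving exact multiples unchanged. This changes each weighted degree by at most~$1$.

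For $j=J,\dots,1$, suppose that all coordinates are multiples of $2^{-j}$. The current support $W$ has at most $2^jn$ elements. As $2^jn$ is even, the number of coordinates that are odd multiples of $2^{-j}$ is even. Split them into ordered pairs $(a,b)$. For every $v\in W$, consider the set of pairs with $A_{va}-A_{vb}=1$ and the set of pairs with $A_{va}-A_{vb}=-1$. Apply Fact~\ref{fact:spencer} to these $2|W|$ sets. For each pair $(a,b)$ with sign~$\chi$, add $\chi2^{-j}$ to $y_a$ and subtract it from~$y_b$.

All coordinates are now multiples of $2^{-(j-1)}$ in $[0,1]$, their sum is still~$n$, and the support has not grown. The weighted degree of every $v\in W$ has changed by $O(2^{-j}\sqrt{|W|})=O(2^{-j/2}\sqrt n)$. At the end, we have the indicator vector of an $n$-element set~$S$. Its vertices belonged to the support in every round, so their weighted degrees have changed by $O(\sqrt n)$ in total.
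\end{proof}

From now on, we fix $C_0=4C_1$, so that the rounding error is at most $k/4$ whenever $k\ge C_0\sqrt n$. The two propositions give our upper bound.

\begin{theorem}\label{thm:upper}
Let $C_0\sqrt n\le k\le n$. Every topology with $m\ge2^{21}n^2/k$ vertices has an $n$-element set of spread at most~$k$. Hence, every game with $n$ agents on such a topology has an EF-$k$ allocation.
\end{theorem}

\begin{proof}
Passing to the complement if necessary, we may assume that $2|E|\ge m(m-1)/2\ge m^2/4$. Apply Proposition~\ref{prop:weights} with $B=A/m$ and $\varepsilon=k/(2n)$. The resulting vector has sum at least $2^{-20}\varepsilon m\ge n$, so we can scale it down to a vector $y\in[0,1]^V$ with sum~$n$. On the support of~$y$, the weighted degrees lie in an interval $[d,(1+\varepsilon)d]$. No weighted degree exceeds~$n$, so $d\le n$, and the interval has length at most~$k/2$. Proposition~\ref{prop:round} now gives an $n$-element set of spread at most $k/2+2\cdot k/4=k$. The second statement follows from Observation~\ref{obs:spread}.
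\end{proof}

Next, we show that this bound is optimal up to the constant. Following~\cite{AKS}, we use a random graph whose edge probabilities grow with the labels of the vertices. Sets of widely separated vertices then have unequal expected degrees, while sets of nearby vertices are few.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that $R(n,k)>c_0n^2/(k+1)$ for all $0\le k\le n$. This holds even if all agents have the utility function $u(a)=a$.
\end{theorem}

\begin{proof}
Let $K=k+1$ and $m=\lfloor c_0n^2/K\rfloor$, where $c_0\le1/40$ is chosen below. If $m<n$, there is nothing to prove. Assume that $m\ge n$, which implies $n\ge40$. On the vertex set $\{1,\dots,m\}$, include each edge $vw$ independently with probability $\frac14+\frac{v+w}{4m}\in[\frac14,\frac34]$. By Observation~\ref{obs:spread}, it suffices to show that the expected number of $n$-element sets of spread at most $k$ is less than~$1$.

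Fix an $n$-element set~$S$, and let $\mathcal E$ be the event $\spr(S)\le k$. Let $a_S$ be the $\lceil n/2\rceil$-th smallest element of~$S$, and put $D_S=\sum_{v\in S}|v-a_S|$. Let $\chi_v=1$ on the $\lfloor n/2\rfloor$ largest elements of~$S$, let $\chi_v=-1$ on the $\lfloor n/2\rfloor$ smallest, and let $\chi_v=0$ on the remaining element, if there is one. Then $D_S=\sum_{v\in S}\chi_vv$ and $n^2/5\le D_S\le nm/2$. The random variable
\[
    Z=\sum_{v\in S}\chi_vd_S(v)=\sum_{\{v,w\}\subseteq S}(\chi_v+\chi_w)A_{vw}
\]
has mean $\mu=(n-2)D_S/(4m)$. Consequently,
\[
    nK\le\frac{n^3}{40m}\le\frac{nD_S}{8m}\le\mu\le\frac{n^2}8.
\]
On the event~$\mathcal E$, we have $Z\le nk/2\le\mu/2$.

\proofparagraph{The probability of $\mathcal E$.}
Let $\lambda=\mu/n^2\le1/8$, and let $\widetilde{\Pr}$ be the distribution obtained by reweighting the random graph in proportion to $e^{-\lambda Z}$. Hoeffding's lemma gives $\E e^{-\lambda Z}\le\exp(-\lambda\mu+\lambda^2n^2/4)$, so
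\[
    \Pr[\mathcal E]\le e^{\lambda\mu/2}\,\E\big[e^{-\lambda Z}\big]\,\widetilde{\Pr}[\mathcal E]
    \le e^{-\mu^2/(4n^2)}\,\widetilde{\Pr}[\mathcal E]
    \le e^{-(D_S/(16m))^2}\,\widetilde{\Pr}[\mathcal E].
\]
Under $\widetilde{\Pr}$, the edges are still independent. Their odds have changed by a factor of at most~$e^{1/4}$, so their probabilities lie in $[\frac15,\frac45]$. By the Kolmogorov--Rogozin inequality, a sum of $j$ such indicators takes any given value with probability at most $C_2/\sqrt j$, for an absolute constant~$C_2$.

Fix the minimum degree $d$ in~$S$, for which there are $n$ choices. Go through $S$ in increasing order and reveal the edges from the current vertex to the later ones. For its degree to lie in $[d,d+k]$, the number of newly revealed edges must take one of $K$ values. Therefore, for an absolute constant~$C_3$,
\[
    \widetilde{\Pr}[\mathcal E]\le n\prod_{j=1}^{n-1}\frac{C_2K}{\sqrt j}\le\Big(\frac{C_3K}{\sqrt n}\Big)^n.
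\]

\proofparagraph{The sum over all sets.}
Let $\beta=\sqrt n/(8m)$. The inequality $z^2\ge2z\sqrt n-n$ gives $e^{-(D_S/(16m))^2}\le e^{n-\beta D_S}$. Summing first over the possible values of~$a_S$, we obtain
\[
    \sum_Se^{-\beta D_S}\le\frac m{n!}\Big(\sum_{j\in\mathbb Z}e^{-\beta|j|}\Big)^n
    \le\frac m{n!}\Big(1+\frac2\beta\Big)^n
    \le m\Big(\frac{17em}{n^{3/2}}\Big)^n.
\]
Hence, the expected number of sets of spread at most $k$ is at most
\[
    m\Big(\frac{17e^2C_3Km}{n^2}\Big)^n\le n^2(17e^2C_3c_0)^n.
\]
This is less than $1$ once $17e^2C_3c_0\le1/4$.
\end{proof}

Solving the two bounds for~$k$ gives the amount of envy that a topology of a given size can force.

\begin{corollary}\label{cor:spread}
For all $n\le m$, every $m$-vertex graph has an $n$-element set of spread $O(n^2/m+\sqrt n)$. In some $m$-vertex graph, every $n$-element set has spread at least $\lfloor c_0n^2/m\rfloor$. For large $n$ and $m\le n^{3/2}$, these bounds match up to a constant factor.
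\end{corollary}

The following remark gives the consequence for $\alpha$-envy-freeness~\cite{DESV}, which requires every agent to obtain at least an $\alpha$ fraction of her utility after any swap.

\begin{remark}\label{rem:alpha}
Suppose that all utilities are positive and $|\ln u_i(a+1)-\ln u_i(a)|\le L/n$ for all $i$ and~$a$. For example, any mixture of the utilities $n+a$ and $2n-a$ satisfies this with $L=1$. By Corollary~\ref{cor:spread}, there is an $\alpha$-envy-free allocation with $\ln(1/\alpha)=O\big(L(n/m+1/\sqrt n)\big)$. For large $n$ and $m\le n^{3/2}$, the utility function $e^{La/n}$ shows that this order is optimal.
\end{remark}

\section{Computing Almost Envy-Free Allocations}\label{sec:computing}

We now move from existence to computation. We first observe that relaxing envy-freeness does not by itself make the decision problem easy. As in~\cite[Theorem~2]{DESV}, the reduction forces some agent onto a vertex of extreme degree.

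\begin{theorem}\label{thm:hard}
Fix a rational $\gamma\in(0,1)$. It is NP-complete to decide whether a game has an EF-$k$ allocation for $k=\lfloor n^\gamma\rfloor$, even if all agents have the utility function $u(a)=a$.
\end{theorem}

\begin{proof}
Membership in NP is clear. We reduce from \textsc{Independent Set}, which asks whether a graph $H$ with $h$ vertices has an independent set of size~$\ell$, where $1\le\ell\le h$. Let $b=(2h^2)^{\lceil1/(1-\gamma)\rceil}+1$. Replace every vertex of $H$ by an independent class of $b$ vertices and every edge by a complete bipartite graph. Add $bh$ isolated vertices, and let $n=bh+b\ell$. The construction has polynomial size, and $kh\le h(2bh)^\gamma<b$.

If $H$ has an independent set of size~$\ell$, then its classes and the added vertices form a set of size $n$ and spread~$0$. Conversely, every allocation uses an added vertex and at least $b\ell$ vertices of the classes. By Observation~\ref{obs:spread}, in an EF-$k$ allocation every agent therefore has at most $k$ neighbors. The classes with more than $k$ occupied vertices then form an independent set in~$H$. There are at least $\ell$ such classes, since $b(\ell-1)+kh<b\ell$.
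\end{proof}

On the positive side, Theorem~\ref{thm:upper} bounds the size of every non-trivial instance. For comparison, the algorithm of~\cite[Theorem~3]{DESV} for exact envy-freeness examines up to $4^{n^2}$ allocations.

\begin{corollary}\label{cor:kernel}
For $C_0\sqrt n\le k\le n$, deciding whether an EF-$k$ allocation exists has a kernel with $O(n^2/k)$ vertices. It can be solved in time $2^{O(n\log(2n/k))}$ times a polynomial in the input size.
\end{corollary}

\begin{proof}
If $m\ge2^{21}n^2/k$, the answer is yes. Otherwise, enumerate the $\binom mn\le(em/n)^n$ possible occupied sets. Once the set is fixed, whether an agent satisfies the EF-$k$ condition depends only on her own vertex, so it remains to solve a bipartite matching problem.
\end{proof}

We conclude the section with an efficient algorithm for somewhat larger topologies. It maintains a probability distribution on the vertices and reduces the average deviation of the weighted degrees from a common value. If the gradient of this objective varies substantially, we take a small descent step. If it does not, then discarding the vertices of low weighted degree and doubling the others reduces the objective by a constant factor. In both cases, the progress pays for the growth of the largest probability.

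\begin{theorem}\label{thm:algorithm}
Let $C_0\sqrt n\le k\le n$ and $m\ge n(8n/k)^6$. An $n$-element set of spread at most~$k$, and hence an EF-$k$ allocation, can be found in deterministic polynomial time.
\end{theorem}

\begin{proof}
Put $\varepsilon=k/(8n)\le1/8$, $\kappa=\varepsilon^2/100$, and $\tau=\kappa^2$. Define
\[
    \rho(z)=\begin{cases}|z|&\text{if }|z|\ge\kappa,\\(z^2+\kappa^2)/(2\kappa)&\text{otherwise.}\end{cases}
\]
The function $\rho$ is convex, its derivative is $(1/\kappa)$-Lipschitz with values in $[-1,1]$, and
\begin{equation}\label{eq:rho}
    |z|\le\rho(z)\le|z|+\kappa/2,\qquad z\rho'(z)\ge\rho(z)-\kappa/2.
\end{equation}
For a probability vector $x$ on~$V$, let
\[
    F(x)=\min_{c\in\R}\sum_vx_v\,\rho\big((Ax)_v-c\big)\qquad\text{and}\qquad q(x)=x^\top Ax.
\]
We have $\kappa/2\le F(x)\le1/2$, where the upper bound follows by taking $c=1/2$. The function $q$ is needed only in Section~\ref{sec:efficiency}.

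Given~$x$, let $c$ attain the minimum; it is found by solving a piecewise linear equation. With products of vectors taken coordinatewise, define
\[
    r=Ax-c\one,\qquad s=\rho'(r),\qquad g=\rho(r)+A(xs).
\]
The optimality of $c$ and~\eqref{eq:rho} give
\begin{equation}\label{eq:s}
    \sum_vx_vs_v=0\qquad\text{and}\qquad\sum_vx_vs_vr_v\ge F(x)-\kappa/2.
\end{equation}
Let $\mu$ be a median of $g$ under the distribution~$x$, and put $D=\sum_vx_v|g_v-\mu|$. Let $h_v$ be the sign of $g_v-\mu$. On the vertices with $g_v=\mu$, choose a common value $h_v\in[-1,1]$ so that $\sum_vx_vh_v=0$. Then $\sum_vx_vh_vg_v=D$.

In the next two claims, we write $F=F(x)$ and assume that $F\ge\varepsilon^2$. In particular, $\tau\le\kappa\le F/100$.

\begin{claim}\label{cl:descent}
If $D\ge3F/8$, then $x'=x(\one-\tau h)$ is a probability vector with
\[
    \|x'\|_\infty\le(1+\tau)\|x\|_\infty,\qquad F(x')\le(1-0.36\tau)F,\qquad q(x')\ge q(x)-2.01\tau F.
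\]
\end{claim}

\begin{claimproof}
That $x'$ is a probability vector and satisfies the first bound follows from the choice of~$h$. Let $b=A(xh)$, so that $\|b\|_\infty\le1$ and $Ax'=Ax-\tau b$. Since $A$ is symmetric, $\sum_vx_vs_vb_v=\sum_vx_vh_v(A(xs))_v$. Keeping the same~$c$ and using the Lipschitz bound on~$\rho'$, we get
\begin{align*}
    F(x')&\le\sum_vx_v(1-\tau h_v)\big(\rho(r_v)-\tau s_vb_v\big)+\frac{\tau^2}{2\kappa}\\
    &\le F-\tau\sum_vx_vh_vg_v+\tau^2+\frac{\tau^2}{2\kappa}
    \le F-\tau D+\tau\kappa\le(1-0.36\tau)F.
\end{align*}
Finally, $\sum_vx_vh_v(Ax)_v=\sum_vx_vh_vr_v\le F$. Hence, $q(x')\ge q(x)-2\tau F-\tau^2\ge q(x)-2.01\tau F$.
\end{claimproof}

\begin{claim}\label{cl:double}
If $D<3F/8$, then $x'=x(\one+s)$ is a probability vector with
\[
    \|x'\|_\infty\le2\|x\|_\infty,\qquad F(x')\le0.775F,\qquad q(x')\ge q(x).
\]
\end{claim}

\begin{claimproof}
That $x'$ is a probability vector and satisfies the first bound follows from~\eqref{eq:s} and $|s_v|\le1$. By the definition of~$g$,
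\[
    (Ax')_v-(c+\mu)=(g_v-\mu)-\big(\rho(r_v)-r_v\big).
\]
If $x'_v>0$, then $s_v>-1$, so $r_v>-\kappa$ and $0\le\rho(r_v)-r_v\le2\kappa$. Using the constant $c+\mu$ in the definition of $F(x')$, together with~\eqref{eq:rho}, we obtain
\[
    F(x')\le\sum_vx'_v\big(|g_v-\mu|+\tfrac52\kappa\big)\le2D+\tfrac52\kappa\le0.775F.
\]
Moreover, by~\eqref{eq:s},
\[
    q(x')-q(x)=2\sum_vx_vs_vr_v+\sum_vx_vs_v\big(g_v-\mu-\rho(r_v)\big)\ge2F-\kappa-D-F\ge0,
\]
which proves the last bound.
\end{claimproof}

\proofparagraph{The local search.}
Starting from a probability vector~$x^0$, we apply the appropriate move as long as $F(x)\ge\varepsilon^2$. Each move multiplies $F$ by at most $1-0.36\tau$, so there are $O(\tau^{-1}\log(1/\varepsilon))$ moves. Since $(1+\tau)(1-0.36\tau)^3\le1$ and $2\cdot0.775^3<1$, the product $\|x\|_\infty F(x)^3$ never increases. Before the last move, $F(x)\ge\varepsilon^2$, and this move at most doubles~$\|x\|_\infty$. As $F(x^0)\le1/2$, the final vector satisfies
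\begin{equation}\label{eq:final}
    F(x)<\varepsilon^2\qquad\text{and}\qquad\|x\|_\infty\le\tfrac14\varepsilon^{-6}\|x^0\|_\infty.
\end{equation}
This also holds if no move is made. For the present theorem, we start from $x^0=\one/m$.

\proofparagraph{Choosing the vertices.}
Let $c$ and $r$ belong to the final vector, and let $T=\{v:|r_v|>\varepsilon\}$. By Markov's inequality, $\eta=\sum_{v\in T}x_v<\varepsilon$. Set $y_v=0$ on $T$ and $y_v=nx_v/(1-\eta)$ elsewhere. Then $\sum_vy_v=n$, and~\eqref{eq:final} together with $m\ge n\varepsilon^{-6}$ gives $y_v\le1/2$. Every $v\notin T$ satisfies
\begin{equation}\label{eq:window}
    c-2\varepsilon\le\frac{1-\eta}n\,(Ay)_v\le c+\varepsilon.
\end{equation}
These weighted degrees lie in an interval of length at most $3\varepsilon n/(1-\varepsilon)\le k/2$. Proposition~\ref{prop:round} turns $y$ into an $n$-element set of spread at most~$k$.

\proofparagraph{Precision.}
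To keep the numbers short, after each move we round $x$ to a probability vector whose entries are multiples of~$2^{-m}$. This changes $x$ by at most $m2^{-m}$ in the $\ell_1$-norm, in which $F$, $q$, and $\|\cdot\|_\infty$ are $2$-Lipschitz. We have $F\ge\kappa/2$, $\|x\|_\infty\ge1/m$, and $m\ge\varepsilon^{-6}\ge8^6$. Therefore, each rounded move still multiplies $F$ by at most $1-0.35\tau$, and the number of moves remains polynomial in~$m$. All roundings together increase the bound on $\|x\|_\infty$ in~\eqref{eq:final} by a factor less than~$2$. Thus $y_v\le1$ still holds, which is all that Proposition~\ref{prop:round} needs.
\end{proof}

\section{Fairness and Efficiency}\label{sec:efficiency}

An allocation can be envy-free because it is equally bad for everybody. On a balanced complete bipartite graph with $n\ge3$ agents, Ramsey's theorem can only return an independent set. Agents who like company then have no neighbors, although a random allocation would give each of them about~$n/2$. We use random allocations as our benchmark and call
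\[
    \bar d=(n-1)\,|E|\Big/\binom m2
\]
the \emph{fair share}. It is the expected number of neighbors of an agent under a uniformly random allocation. With more spare vertices, we can meet this benchmark up to~$k$ for all agents at once.

\begin{theorem}\label{thm:share}
Let $C_0\sqrt n\le k\le n$ and $m\ge16n(8n/k)^{10}$. In deterministic polynomial time, one can find an EF-$k$ allocation in which every agent has at least $\bar d-k$ neighbors, and also an EF-$k$ allocation in which every agent has at most $\bar d+k$ neighbors.
\end{theorem}

\begin{proof}
The second statement follows by applying the first to the complement of~$G$, since our construction bounds the spread. We use the notation from the proof of Theorem~\ref{thm:algorithm} and put $p=2|E|/m^2$. As $n\le m$, we have $pn\ge\bar d$.

By Claims~\ref{cl:descent} and~\ref{cl:double}, the quantity $q(x)-6F(x)$ never decreases during the local search, because $6\cdot0.36\ge2.01$. We first find a starting vector at which it is at least $p-\varepsilon$.

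Let $Q(x)=q(x)-p+\varepsilon$. Start with $x=\one/m$, for which $Q(x)=\varepsilon$. As long as $Q(x)<6F(x)$, replace $x$ by the probability vector $x'=x(\one+\tau s)$. Inductively, $Q(x)\ge\varepsilon$, so $F(x)>\varepsilon/6\ge\varepsilon^2$ whenever a move is made. By~\eqref{eq:s},
\[
    Q(x')\ge Q(x)+\tau\big(2F(x)-\kappa\big)-\tau^2\ge Q(x)+1.9\tau F(x)\ge(1+0.3\tau)\,Q(x).
\]
Since $Q\le2$, this phase ends after $O(\tau^{-1}\log(1/\varepsilon))$ moves. Each move multiplies $\|x\|_\infty$ by at most $1+\tau\le(1+0.3\tau)^4$, so $\|x\|_\infty/Q(x)^4$ never increases. The resulting vector $x^0$ therefore satisfies
\[
    q(x^0)-6F(x^0)\ge p-\varepsilon\qquad\text{and}\qquad\|x^0\|_\infty\le16\varepsilon^{-4}/m.
\]

Now run the local search from $x^0$ and define $y$ as before. By~\eqref{eq:final} and $m\ge16n\varepsilon^{-10}$, we again have $y_v\le1/2$ in exact arithmetic. Rounding after every move of both phases, as in Theorem~\ref{thm:algorithm}, loses a factor less than~$2$ in this bound and less than $\varepsilon$ in $q-6F$. Hence, $y\in[0,1]^V$, and we obtain a set $S$ of spread at most~$k$.

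For the final vector~$x$, we have $|q(x)-c|=|\sum_vx_vr_v|\le F(x)$. Thus, $c\ge q(x)-6F(x)\ge p-2\varepsilon$. By~\eqref{eq:window}, every vertex in the support of $y$ has weighted degree at least $(p-4\varepsilon)n=pn-k/2$. Proposition~\ref{prop:round} loses at most another~$k/4$, so $d_S(v)\ge\bar d-k$ for all $v\in S$.
\end{proof}

In particular, suppose that the agents have linearly increasing utilities $u_i(d)=a_id+b_i$. In the first allocation, the utility of agent $i$ is at least her expected utility under a random allocation minus~$a_ik$. The second allocation gives the corresponding guarantee when all utilities are linearly decreasing.

\section{Conclusions}

For $k\ge C_0\sqrt n$, the number of vertices needed for envy-freeness up to $k$ neighbors is $\Theta(n^2/k)$, and polynomially many vertices suffice to find such an allocation efficiently. Our upper bounds do not cover smaller~$k$. The restriction enters only through Proposition~\ref{prop:round}, since Proposition~\ref{prop:weights} already equalizes the weighted degrees to within~$1$ with $O(n^2)$ vertices. It would be interesting to know whether the lower bound of Theorem~\ref{thm:lower} remains tight for some $k=n^{1/2-\Omega(1)}$.

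A second question concerns the gap between existence and computation. On topologies with $\Theta(n^2/k)$ vertices, our only proof that a suitable allocation exists is topological. Is there a polynomial-time algorithm at this size, or is the search problem hard for a class of total problems such as PPAD? We also do not know whether the fair share guarantee requires more than $O(n^2/k)$ vertices.

\end{document}
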